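# Optimal Algorithms for Separable Stochastic Variational Inequalities with Negative Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variational inequalities whose operator is the sum of a monotone coupling and the gradient of an $L$-smooth function. Optimal linear rates are known when this function is strongly convex and, for bilinear games, when it vanishes. We ask how far below zero its curvature $\mu$ may go, and at what cost. If the coupling stretches distances by a factor of at least $m$, the answer is governed by the margin $\delta=\mu+m^2/L$. For positive margins we give accelerated linearly convergent algorithms and matching lower bounds, with optimal statistical error. This determines the first-order complexity of bilinearly coupled nonconvex-nonconcave problems up to the exact boundary of well-posedness. The gradient complexity acquires a term absent from the convex theory, through which each player pays for the other's nonconvexity. For every negative margin, exponentially many queries are necessary, even when the solution is unique.

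## 1 Introduction

Many equilibrium problems in optimization and learning are unconstrained variational inequalities (VIs) with separable structure: find $z^*$ such that

$$\mathcal W(z^*)=0,\qquad \mathcal W(z)=\nabla\mathcal F(z)+\mathcal H(z). \tag{1}$$

Here $\mathcal H$ is monotone and $M$-Lipschitz, and $\mathcal F$ is $L$-smooth and accessed through gradient samples of variance at most $\sigma^2$. The main instance is the stationarity condition of the bilinearly coupled problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^n}\ F(x)+x^\top By-G(y), \tag{2}$$

where the singular values of $B$ lie in $[m,M]$. It corresponds to $\mathcal F(z)=F(x)+G(y)$ and $\mathcal H(z)=Sz\equiv[By;-B^\top x]$.

Yuan et al. [2023] obtain optimal rates in two regimes. If $\mathcal F$ is $\mu$-strongly convex, their accelerated gradient-extragradient method has complexity $\mathcal O\big((\sqrt{L/\mu}+M/\mu)\log\frac1\varepsilon+\frac{\sigma^2}{\mu^2\varepsilon^2}\big)$. For bilinear games, where $F=G=0$, it has complexity $\mathcal O\big(\frac Mm\log\frac1\varepsilon+\frac{\sigma^2}{m^2\varepsilon^2}\big)$. Kovalev and Borodich [2024] join the two regimes for deterministic instances of (2) with convex $F$ and $G$.

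Linear convergence on bilinear games suggests that the theory does not end at $\mu=0$. We therefore ask: *how much negative curvature can the coupling absorb, and what is the optimal complexity up to that limit?* Related work is discussed in Appendix A.

### 1.1 Main Contributions

Let $F$ and $G$ be $L$-smooth with lower curvature bounds $\mu_F,\mu_G$ of either sign. Define the *margins*

$$\delta_F=\mu_F+\frac{m^2}L,\qquad \delta_G=\mu_G+\frac{m^2}L,\qquad \delta=\delta_F\wedge\delta_G. \tag{3}$$

For the general problem (1), let $\delta=\mu+m^2/L$.

(1) For a nonlinear coupling and $-m^2/L<\mu\le0$, we solve (1) with $\mathcal O\big(\frac m\delta\log\frac1\varepsilon+\frac{\sigma^2}{\delta^2\varepsilon^2}\big)$ gradient samples and $\mathcal O\big(\frac M\delta\log\frac1\varepsilon\big)$ evaluations of $\mathcal H$ [§2.3].

(2) For all positive margins, we solve (2) with total complexity

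$$\mathcal O\left(\left(\sqrt{\frac L{\delta_F}\vee\frac L{\delta_G}}+\frac M{\sqrt{\delta_F\delta_G}}\right)\log\frac1\varepsilon+\frac{\sigma^2}{\delta^2\varepsilon^2}\right). \tag{4}$$

The number of gradient samples obeys the same bound with $m$ in place of $M$ [§2.4].

(3) In both results, the gradient complexity and the total complexity are optimal up to universal constants [§3.1].

Two consequences stand out.

**Nonconvex-Nonconcave Problems.** For convex $F$ and $G$, $\mathcal O(\sqrt{L/\delta_F}\log\frac1\varepsilon)$ evaluations of $\nabla F$ suffice [Kovalev and Borodich, 2024]. When $\mu_G<0$, this count must grow by the unbounded factor $\sqrt{1+|\mu_G|/\delta_G}$, however many other queries are made. If $\mu_F,\mu_G\le0$ and $M\ge2m$, our noiseless algorithm is optimal for $\nabla F$, $\nabla G$ and $B$ simultaneously.

**A Sharp Threshold.** If $\delta\le0$, a solution need not exist. If $\delta<0$, finding a unique solution can require $2^{\Omega(n)}$ queries [§3.2].

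**Organization.** Section 2 presents the algorithms. Section 3 gives the lower bounds and special cases, and Section 4 concludes. Proofs are in Appendices B and C.

**Notation.** We write $a\vee b$ and $a\wedge b$ for maximum and minimum, and $a_+=a\vee0$, applied entrywise to diagonal matrices. A differentiable $f$ has *curvature in $[\mu,L]$* if, for all $z,z'$,

$$\tfrac\mu2\|z-z'\|^2\le f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle\le\tfrac L2\|z-z'\|^2.$$

## 2 Accelerated Splitting Algorithms

### 2.1 Setting and Assumptions

**Assumption 2.1 (Curvature and coupling)** *The function $\mathcal F$ has curvature in $[\mu,L]$, with $|\mu|\le L$. The operator $\mathcal H$ is monotone and satisfies*

$$m\|z-z'\|\le\|\mathcal H(z)-\mathcal H(z')\|\le M\|z-z'\|,\qquad 0\le m\le L.$$

*In problem (2), $F$ and $G$ have curvature in $[\mu_F,L]$ and $[\mu_G,L]$, and $\mu=\mu_F\wedge\mu_G$.*

If $m>L$, we enlarge $L$ to $m$, which gives a positive margin. Unequal smoothness constants $L_F,L_G$ are reduced to $L=\sqrt{L_FL_G}$ by rescaling $x$ and $y$ reciprocally, as in Wang and Li [2020]. Distances and variances are measured after this rescaling.

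**Assumption 2.2 (Oracles)** *Queries to $\nabla\mathcal F$ return independent unbiased samples with variance at most $\sigma^2$. Evaluations of $\mathcal H$ are exact.*

In (2), noisy linear terms of the coupling can be absorbed into $F$ and $G$. We translate the starting point to the origin and assume $\|z^*\|\le R$. For $0<\varepsilon\le R$, a point $\hat z$ is *$\varepsilon$-optimal* if $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2$. Without convexity, $z^*$ is a stationary point of (2) and need not be a saddle point.

### 2.2 The Classical Contraction

Well-posedness follows from a nonresonance argument in the style of Dolph [1949] and Mawhin [1976].

**Proposition 2.3 (Well-posedness)** *If $\delta>0$, then (1) has a unique solution, and $\|\mathcal W(z)\|\ge\frac\delta3\|z-z^*\|$ for all $z$.*

The proof (§B.2) iterates $z\mapsto(cI+\mathcal H)^{-1}(cz-\nabla\mathcal F(z))$ with $c=(L+\mu)/2$. This takes $\mathcal O(\frac L\delta\log\frac1\varepsilon)$ exact gradients and exact resolvents. We now accelerate it and remove the resolvents.

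To state the algorithms, we divide $\mathcal W$ by $L$, so that $L=1$. In iteration $t$, a tilde means that $\nabla\mathcal F$ is replaced by an average of $n_t$ samples, drawn afresh for each line and each point.

### 2.3 Acceleration with a Nonlinear Coupling

Both algorithms rest on the change of variables

$$w(z)=z-\nabla\mathcal F(z),\qquad v(z)=\nabla\mathcal F(z)+Cz. \tag{5}$$

When $C\succeq0$ and $\mu I+C\succeq0$, the vector $v$ is a subgradient of a convex function of $w$ in a suitable inner product (Lemma B.1). Taking $C=-\mu I$ makes the gradient part convex, and the condition $\delta>0$ keeps the transformed coupling monotone.

We cannot evaluate $v$ at a prescribed $w$. Instead, a gradient query acts as a proximal step of fixed length. Algorithm 1 lengthens this step by momentum and uses it within an inexact Douglas–Rachford iteration.

**Algorithm 1** (Nonlinear coupling, $\mu\le0$)

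Let $\alpha=\frac{m-\mu}{1-\mu}$ and $\mathcal T(z)=(m+\mu)z+(1+m)\mathcal H(z)$. Set $z_0=z_0'=0$ and $\omega_0=\mathcal T(0)$. For $t=1,\dots,T$:

1. $z_t=\alpha z'_{t-1}+(1-\alpha)\big(z_{t-1}-\tilde\nabla\mathcal F(z_{t-1})-\mathcal H(z'_{t-1})\big)$.
2. $\omega_t=\omega_{t-1}-\tilde\nabla\mathcal F(z_t)-\mathcal H(z'_{t-1})-\mu(z'_{t-1}-z_t)$.
3. Obtain $z_t'$ by running $\lceil24M/m\rceil$ fast extragradient steps [Lee and Kim, 2021] on $\mathcal T(\cdot)-\omega_t$, starting from $z'_{t-1}$.

Output $\hat z=z_T'$.

**Theorem 2.4 (Convergence, nonlinear coupling)** *Suppose Assumptions 2.1 and 2.2 hold with $\mu\le0<\delta$. Let $K=m/\delta$, $r=1-\frac1{9K}$ and $\chi=\frac{107L^2+18M^2}{L\delta}$. The output of Algorithm 1 satisfies*

$$\mathbb E\|\hat z-z^*\|^2\le\chi\,r^TR^2+\frac{36\sigma^2}{K^2\delta^2}\sum_{t=1}^T\frac{r^{T-t}}{n_t}. \tag{6}$$

The proof is in §B.3.

### 2.4 Acceleration with a Bilinear Coupling and Unequal Margins

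Algorithm 1 uses only the smaller margin. To use both, take $C=S^\top S$ in (5). Then

$$v(z)+Sw(z)=(I-S)\,\mathcal W(z). \tag{7}$$

Thus, in the variable $w$, problem (2) is strongly convex-strongly concave with the same coupling.

Let $A=I+C$ and define

$$\tau=m^2\vee\delta_F\vee\delta_G,\qquad K=\sqrt{\frac\tau{\delta_F\delta_G}},\qquad\Gamma=K\,\mathrm{diag}(\delta_FI,\delta_GI),$$

$$a=(\Gamma^{-1}-I)_+,\qquad b=(\Gamma-I)_+.$$

Writing $w_t=w(z_t)$ and $v_t=v(z_t)$, we use the extrapolations

$$u_t=w_t+a(w_t-w_{t-1}),\qquad g_t=v_t+b(v_t-v_{t-1}). \tag{8}$$

Extrapolating $w$ lengthens a player's effective proximal step, and extrapolating $v$ shortens it. For $s\in\{1,\tau\}$, let $Q_s$ be a polynomial in $C$ of degree $\mathcal O(1+M/\sqrt s)$ such that

$$\tfrac78I\preceq(I+C/s)\,Q_s\preceq I. \tag{9}$$

Lemma B.3 constructs these polynomials.

**Algorithm 2** (Bilinear coupling)

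Set $z_0=h_0=s_0=0$. For $t=1,\dots,T$:

1. $\bar h=h_{t-1}+\frac1{6K}Q_1(\tilde w_{t-1}-Ah_{t-1})$.
2. $z_t=(I+b)^{-1}\big(s_{t-1}+(\Gamma-S)\bar h\big)$.
3. $h_t=\bar h-Q_1Q_\tau\Gamma^{-1}(\tilde g_t+S\tilde u_t)$.
4. $s_t=\bar s+Q_1(\Gamma a\tilde w_t+b\tilde v_t-A\bar s)$, where $\bar s=\Gamma a(z_t+S\bar h)+b(z_t-\bar h)$.

Output $\hat z=(I-S)h_T$.

**Theorem 2.5 (Convergence, bilinear coupling)** *Suppose problem (2) satisfies Assumptions 2.1 and 2.2 with $\delta>0$. The output of Algorithm 2 satisfies (6) with*

$$K=\sqrt{\frac L\delta}\vee\frac m{\sqrt{\delta_F\delta_G}},\qquad r=1-\frac1{9K}.$$

The proof is in §B.4. To turn either theorem into a complexity bound, choose

$$T=\left\lceil9K\log\frac{2\chi R^2}{\varepsilon^2}\right\rceil,\qquad n_t=1\vee\left\lceil\frac{1296\,\sigma^2}{K\delta^2\varepsilon^2}\,r^{(T-t)/2}\right\rceil.$$

Since $\sum_{j\ge0}r^{j/2}\le18K$, each term of (6) is at most $\varepsilon^2/2$, and $\sum_tn_t=\mathcal O(T+\sigma^2/(\delta\varepsilon)^2)$. An iteration of Algorithm 1 evaluates $\mathcal H$ at $\mathcal O(M/m)$ points. An iteration of Algorithm 2 uses $\mathcal O(1+M/\sqrt\tau)$ products with $S$, because $\tau\le2$. This gives the following bounds.

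**Corollary 2.6 (Oracle complexity)** *Each algorithm, with its own $K$, finds an $\varepsilon$-optimal point using*

$$\mathcal O\left(K\log\frac{\chi R}\varepsilon+\frac{\sigma^2}{\delta^2\varepsilon^2}\right)$$

*gradient samples. The number of evaluations of $\mathcal H$ is $\mathcal O\big(\frac M\delta\log\frac{\chi R}\varepsilon\big)$ for Algorithm 1 and $\mathcal O\big(\big(\sqrt{L/\delta}+\frac M{\sqrt{\delta_F\delta_G}}\big)\log\frac{\chi R}\varepsilon\big)$ for Algorithm 2.*

**Remark 2.7** *For $\varepsilon\le R/\chi$, the logarithm is $\mathcal O(\log(R/\varepsilon))$. Our optimality claims refer to this range.*

## 3 Lower Bounds and Implications for Specific Instances

### 3.1 Matching Lower Bounds

**Theorem 3.1 (Lower bounds)** *Fix parameters for (2) as in Assumption 2.1, with $\mu_F,\mu_G\le L/2$ and $\delta>0$. Let $\ell=\log\frac R{2\varepsilon}$ and $\varepsilon\le R/6$.*

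*(a) Consider a deterministic algorithm that makes at most $N_F$, $N_G$ and $N_B$ exact queries to $\nabla F$, $\nabla G$ and $S$, respectively. If it returns an $\varepsilon$-optimal point on every instance in every dimension, then*

$$N_i\ge\frac\ell4\left(\sqrt{\frac L{\delta_i}}\vee\frac m{\sqrt{\delta_F\delta_G}}\right)-1\quad(i=F,G),\qquad N_B\ge\ell\sqrt{\frac{M^2-m^2}{\delta_F\delta_G}}-1.$$

*(b) Under Assumption 2.2, every algorithm, randomized or not, needs a budget of at least $\sigma^2/(21\delta^2\varepsilon^2)$ gradient samples.*

The proof is in §B.5. Since $m+\sqrt{M^2-m^2}\ge M$, these bounds match the gradient count and the total count of Algorithm 2. Taking $\mu_F=\mu_G$ does the same for Algorithm 1.

**Remark 3.2** *By (3),*

$$\frac m{\sqrt{\delta_F\delta_G}}=\sqrt{\frac L{\delta_F}}\cdot\sqrt{1-\frac{\mu_G}{\delta_G}}.$$

*So the second term in the bound on $N_F$ exceeds the first exactly when $\mu_G<0$. If $\mu_F,\mu_G\le0$ and $M\ge2m$, the noiseless complexities are $\Theta(m\ell/\sqrt{\delta_F\delta_G})$ for each gradient and $\Theta(M\ell/\sqrt{\delta_F\delta_G})$ for products. Algorithm 2 attains all three.*

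### 3.2 Beyond the Threshold

**Proposition 3.3 (Sharpness)** *If $\delta\le0$, some instance of (2) has no stationary point. If $\delta<0$, there is a family of instances, each with a unique stationary point of norm at most $2$, on which finding $z$ with $\|\mathcal W(z)\|\le|\delta|/12$ with probability $1/2$ requires at least $2^{n-1}-1$ exact gradient queries.*

The proof is in §B.6.

### 3.3 Specific Instances

**Perturbed bilinear games.** Let $F$ and $G$ be arbitrary $L_0$-smooth functions with $L_0<m$. Taking $L=m$ and $\mu=-L_0$ gives complexity

$$\mathcal O\left(\frac M{m-L_0}\log\frac1\varepsilon+\frac{\sigma^2}{(m-L_0)^2\varepsilon^2}\right).$$

In particular, the optimal rate for bilinear games survives every separable perturbation with $L_0\le m/2$, whatever the condition number of $B$.

**Nonconvex regularization.** If $G$ is convex, the primal objective $F(x)+G^*(B^\top x)$ is $\delta_F$-strongly convex. Algorithm 2 then finds its global minimizer at the rate (4), although $F$ may be nonconvex.

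## 4 Conclusions

An invertible monotone coupling absorbs negative curvature down to exactly $-m^2/L$, and we have determined the gradient complexity and total complexity up to that boundary. Three cases remain outside our analysis: noisy nonlinear couplings, constrained domains, and simultaneous optimality of all three oracle counts when one player is strongly convex and the other is nonconvex.

## A Related Work

**Convex-concave problems.** Zhang et al. [2022] and Ibrahim et al. [2020] prove lower bounds for the strongly convex-strongly concave and bilinear regimes. The first bound is attained by Kovalev et al. [2022] and Jin et al. [2022], among others, and both are attained by Yuan et al. [2023]. Lee et al. [2026] accelerate strongly monotone problems through an operator decomposition.

The closest work is Kovalev and Borodich [2024]. For $\mu_F,\mu_G\ge0$ and exact oracles, they use the margins (3) and prove that the three oracle complexities are $\sqrt{L/\delta_F}$, $\sqrt{L/\delta_G}$ and $M/\sqrt{\delta_F\delta_G}$, each times $\log\frac1\varepsilon$. They also allow rectangular $B$. Our results show that the sum of these expressions remains correct for negative curvature, while the first two individually do not.

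**Nonconvex-nonconcave problems.** Grimmer et al. [2023] prove linear convergence of a damped proximal point method under interaction dominance. For $\mu_F=\mu_G=\mu<0$, that condition holds throughout our class only if $m^2>|\mu|(L+|\mu|)$, as $F=\mu x^2/2$, $G=Ly^2/2$, $B=m$ shows. The extragradient result of Hajizadeh et al. [2022] also needs step size $\mathcal O(1/M)$, and hence $m^2=\Omega(|\mu|M)$. Our condition $m^2>|\mu|L$ is weaker and does not involve $M$. Evens et al. [2023] prove convergence of the Chambolle–Pock method under semimonotonicity, using resolvents. To our knowledge, neither accelerated rates nor matching lower bounds were known for our class.

**Techniques.** The change of variables (5) is a form of the duality of Toland [1978] and the dual action principle of Clarke and Ekeland [1980]. Adding $S^\top S$ to supply curvature has convex precedents in Kovalev et al. [2022] and Kovalev and Borodich [2024]. Lemma B.2 is a multiplier inequality of the kind used by Lessard et al. [2016]. Our inexact steps draw on Monteiro and Svaiter [2013] and Eckstein and Yao [2018], and the Chebyshev preconditioning follows Scaman et al. [2017]. The lower bounds adapt the chain of Nesterov [2004], the alternating chain of Arjevani and Shamir [2015], and the resisting oracles and hidden bumps of Nemirovski and Yudin [1983].

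## B Proofs of Main Results

Throughout, $L=1$ and $\sigma_t^2=\sigma^2/n_t$.

### B.1 Auxiliary Lemmas

Given $C\succeq0$ and $A=I+C$, define $\langle y,y'\rangle_*=\langle y,A^{-1}y'\rangle$, with norm $\|y\|_*\le\|y\|$. For $X\succeq0$ commuting with $C$, let $\|y\|_X^2=\langle y,Xy\rangle_*$. We write $w^*=w(z^*)$ and $v^*=v(z^*)$.

**Lemma B.1 (Hidden convexity)** *Let $f$ have curvature in $[\mu,1]$, with $|\mu|\le1$ and $\mu I+C\succeq0$. Define $w,v$ by (5) with $f$ in place of $\mathcal F$. There is a function $\phi$ such that*

$$D(z,z')\equiv\phi(z)-\phi(z')-\langle v(z'),w(z)-w(z')\rangle_*$$

*satisfies $\frac14\|w(z)-w(z')\|^2_{\mu I+C}\le D(z,z')\le\|z-z'\|^2$.*

**Lemma B.2 (Extrapolation)** *In the setting of Lemma B.1, define $u_t,g_t$ by (8) with scalars $a,b\ge0$ such that $ab=0$. Let $D_t=D(z_t,z^*)$ and $D_t'=D(z^*,z_t)$. Then*

$$\langle u_t-w^*,g_t-v^*\rangle_*\ge(1+a)D_t-aD_{t-1}+(1+b)D_t'-bD_{t-1}'.$$

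**Lemma B.3 (Polynomial inverses)** *If $0\preceq C\preceq M^2I$ and $s>0$, then (9) holds for a polynomial $Q_s$ in $C$ of degree at most $2\sqrt{1+M^2/s}$.*

### B.2 Proof of Proposition 2.3

Let $c=(1+\mu)/2>0$ and $\rho=(1-\mu)/2$. The map $cI-\nabla\mathcal F$ is $\rho$-Lipschitz. The map $cI+\mathcal H$ is continuous and strongly monotone, hence bijective. By monotonicity of $\mathcal H$, it stretches distances by at least $\sqrt{c^2+m^2}$.

Since $c^2+m^2-\rho^2=\delta>0$, the iteration in §2.2 is a contraction. Its fixed points are the zeros of $\mathcal W$. Finally, $\mathcal W=(cI+\mathcal H)-(cI-\nabla\mathcal F)$ stretches distances by at least

$$\sqrt{c^2+m^2}-\rho=\frac\delta{\sqrt{c^2+m^2}+\rho}\ge\frac\delta3.\qquad\square$$

### B.3 Proof of Theorem 2.4

Here $|\mu|<m^2\le m\le1$ and $1/K\le m$. We use Lemmas B.1 and B.2 with $C=-\mu I$, so that $\langle\cdot,\cdot\rangle=(1-\mu)\langle\cdot,\cdot\rangle_*$. Let $\omega^*=\mathcal T(z^*)$ and $e_t=\mathcal T(z'_t)-\omega_t$.

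**Step 1. The inner solver.** Monotonicity of $\mathcal H$ and $0<m+\mu\le m$ give

$$\|\mathcal H(z)-\mathcal H(z')\|\le\|\mathcal T(z)-\mathcal T(z')\|\le3\|\mathcal H(z)-\mathcal H(z')\|. \tag{10}$$

Lee and Kim [2021, Theorem 4.1] prove the following. For a monotone $L'$-Lipschitz operator with a zero $z^\circ$, running $k$ fast extragradient steps from $z$, with two evaluations each, gives residual norm at most $2L'\|z-z^\circ\|/k$.

The operator $\mathcal T-\omega_t$ is strongly monotone, so it has a zero. By (10), it is $3M$-Lipschitz and stretches distances by at least $m$. Hence

$$\|e_t\|\le\tfrac14\|\mathcal T(z'_{t-1})-\omega_t\|. \tag{11}$$

**Step 2. The coupling.** Put $\zeta=z'_{t-1}-z^*$ and $\eta=\mathcal H(z'_{t-1})-\mathcal H(z^*)$. Let $w'=\zeta+\eta$ and $v'=\eta+\mu\zeta$. Then

$$mw'+v'=\mathcal T(z'_{t-1})-\omega^*=\omega_{t-1}-\omega^*+e_{t-1}, \tag{12}$$

$$\langle w',v'\rangle=\|\eta\|^2+\mu\|\zeta\|^2+(1+\mu)\langle\zeta,\eta\rangle\ge\frac\delta{m^2}\|\eta\|^2.$$

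Using (10), (12) and $\|y+e\|^2\ge\frac12\|y\|^2-\|e\|^2$, we obtain

$$2m\langle w',v'\rangle\ge\frac1{9K}\|\omega_{t-1}-\omega^*\|^2-\frac29\|e_{t-1}\|^2. \tag{13}$$

**Step 3. The gradient.** Take $a=1/m-1$ and $b=0$ in (8). Write $\bar u=u_t-w^*$, $\bar v=v_t-v^*$ and $d=\bar v+v'$. Lemma B.2 gives

$$m\langle\bar u,\bar v\rangle\ge(1-\mu)\big(D_t-(1-m)D_{t-1}\big). \tag{14}$$

Let $\xi$ be $1-m$ times the sampling error in Line 1, and let $\xi'$ be the sampling error in Line 2. Since $mu_t+v_t=(1-\mu)z_t-(1-m)w_{t-1}$, these two lines read

$$m\bar u+\bar v=mw'-v'-\xi,\qquad\omega_t=\omega_{t-1}-d-\xi'.$$

The first identity is $mw'=m\bar u+d+\xi$, which implies

$$\langle mw'+v',d\rangle=m\langle w',v'\rangle+m\langle\bar u,\bar v\rangle+\|d\|^2+\langle\xi,d-v'\rangle.$$

The vector $v'$ is determined before $\xi$ is drawn, so $\mathbb E\langle\xi,v'\rangle=0$. Expanding the square and using (12),

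$$\mathbb E\|\omega_t-\omega^*\|^2\le\mathbb E\Big[\|\omega_{t-1}-\omega^*\|^2-2m\langle w',v'\rangle-2m\langle\bar u,\bar v\rangle-\|d\|^2+2\langle e_{t-1}-\xi,d\rangle\Big]+\sigma_t^2.$$

Young's inequality and (11) give, respectively,

$$2\,\mathbb E\langle e_{t-1}-\xi,d\rangle\le\mathbb E\big[\tfrac12\|d\|^2+2\|e_{t-1}\|^2\big]+2\sigma_t^2,$$

$$4\,\mathbb E\|e_t\|^2\le\tfrac14\mathbb E\|e_{t-1}+d+\xi'\|^2\le\tfrac12\mathbb E\big[\|d\|^2+\|e_{t-1}\|^2\big]+\tfrac14\sigma_t^2.$$

**Step 4. Contraction.** Define

$$V_t=\|\omega_t-\omega^*\|^2+2(1-\mu)D_t+4\|e_t\|^2.$$

Combine the last three inequalities with (13) and (14). The terms in $\|d\|^2$ cancel. The coefficient of $\|e_{t-1}\|^2$ is $2+\frac12+\frac29\le4r$, and $1-m\le r$. Therefore

$$\mathbb EV_t\le r\,\mathbb EV_{t-1}+4\sigma_t^2.$$

Since $e_0=0$, inequality (10) and Lemma B.1 give $V_0\le(9M^2+4)R^2$. Also, by (10),

$$m^2\|z_T'-z^*\|^2\le\|\omega_T-\omega^*+e_T\|^2\le2V_T.$$

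Unrolling the recursion and using $m^2=K^2\delta^2\ge\delta$ proves (6). $\square$

### B.4 Proof of Theorem 2.5

The matrix $C=\mathrm{diag}(BB^\top,B^\top B)$ commutes with both $S$ and $\Gamma$. In particular, $S$ is skew for $\langle\cdot,\cdot\rangle_*$. By (7), $v^*+Sw^*=0$, and by (1), $w^*=(I+S)z^*$.

Let $\Sigma=\mathrm{diag}(\mu_FI,\mu_GI)+C$, so that $0\prec\Sigma\preceq A$. We apply Lemmas B.1 and B.2 to each block $i\in\{F,G\}$. Write $\gamma_i,a_i,b_i$ for the entries of $\Gamma,a,b$ on that block.

**Step 1. The metric.** Let $\kappa=\max_i(\gamma_i\vee\gamma_i^{-1})$. From $\delta_i\le\tau\le2$, $K^2\ge1/\delta$ and $\gamma_F\gamma_G=\tau$, we get

$$K\ge1/\sqrt2,\qquad 1\le\kappa\le2K\wedge\frac2{K\delta}. \tag{15}$$

We will also use the identities $\Gamma(I+a)=I+b$ and $b-\Gamma a=\Gamma-I$. Define $E=AQ_1$ and

$$\Lambda=\Gamma(EQ_\tau)^{-1},\qquad\Lambda_0=\Gamma(I+C/\tau)=(\Gamma-S)\Gamma^{-1}(\Gamma-S)^\top.$$

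By (9), $\Gamma\preceq\Lambda_0\preceq\Lambda\preceq\frac{64}{49}\Lambda_0$. For an eigenvalue $c\ge m^2$ of $C$ on block $i$,

$$K\delta_i(1+c/\tau)\le2K\delta_i+K(c-m^2)\le2K(\mu_i+c).$$

Hence, for every $y$,

$$\Lambda\preceq3K\Sigma,\qquad\|y\|_{\Lambda^{-1}}\le\|y\|_{\Gamma^{-1}},\qquad\|(\Gamma-S)y\|_{\Lambda^{-1}}\le\|y\|_\Gamma. \tag{16}$$

Set

$$\Phi_t=\sum_i(D_{t,i}+D'_{t,i}),\qquad U_t=2\sum_i\big[(1+a_i)D_{t,i}+(1+b_i)D'_{t,i}\big].$$

Lemma B.1 gives $\Phi_t\ge\frac12\|w_t-w^*\|_\Sigma^2$, and (15) gives $U_t\le4K\Phi_t$.

**Step 2. Line 1.** Let $p=A\bar h$. Then

$$p-w^*=\Big(I-\frac E{6K}\Big)(Ah_{t-1}-w^*)+\frac E{6K}(\tilde w_{t-1}-w^*).$$

Apply convexity of the square in a common eigenbasis of $C$ and $\Gamma$. With (9) and (16), this gives

$$\mathbb E\|p-w^*\|_\Lambda^2\le\mathbb E\Big[\Big(1-\frac7{48K}\Big)\|Ah_{t-1}-w^*\|_\Lambda^2+\Phi_{t-1}\Big]+\frac{\sigma_t^2}2. \tag{17}$$

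**Step 3. Lines 2 and 3.** Define

$$k_t=\Gamma aw_t+bv_t,\qquad e_t=As_t-k_t,\qquad\Delta=u_t-p,\qquad d=g_t+Su_t.$$

Since $w_t+v_t=Az_t$, Line 2 gives $\Gamma u_t+g_t=(I+b)Az_t-k_{t-1}=(\Gamma-S)p+e_{t-1}$. Therefore

$$g_t+Sp=e_{t-1}-\Gamma\Delta,\qquad d=e_{t-1}-(\Gamma-S)\Delta. \tag{18}$$

Put $X=\|\Delta\|_\Gamma$ and $Y=\|e_{t-1}\|_{\Gamma^{-1}}$. By (16), $\|d\|_{\Lambda^{-1}}\le X+Y$. Skewness of $S$, together with (18) and Lemma B.2, gives

$$\begin{aligned}2\langle d,p-w^*\rangle_*&=2\langle g_t-v^*,u_t-w^*\rangle_*-2\langle d,\Delta\rangle_*\\&\ge U_t-U_{t-1}+2\Phi_{t-1}+2X^2-2XY.\end{aligned}$$

Line 3 reads $Ah_t=p-\Lambda^{-1}\tilde d$. If $\xi$ and $\xi'$ are its sampling errors at $z_t$ and $z_{t-1}$, then

$$\tilde d-d=(\Gamma-S)(I+a)\xi-\big[(\Gamma-S)a+\Gamma-I\big]\xi'.$$

This error has conditional mean zero. Both $\gamma_i(1+a_i)^2$ and $(\gamma_i-1)^2/\gamma_i$ are at most $\kappa$. So (16) and independence give $\mathbb E\|\tilde d-d\|^2_{\Lambda^{-1}}\le5\kappa\sigma_t^2$.

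Expanding the square and using $-2X^2+2XY+(X+Y)^2\le-\frac12X^2+9Y^2$, we get

$$\mathbb E\big[\|Ah_t-w^*\|_\Lambda^2+U_t\big]\le\mathbb E\big[\|p-w^*\|_\Lambda^2+U_{t-1}-2\Phi_{t-1}-\tfrac12X^2+9Y^2\big]+5\kappa\sigma_t^2. \tag{19}$$

**Step 4. Line 4.** With $\xi''$ the sampling error of this line,

$$e_t=(I-E)(A\bar s-k_t)+E(\Gamma-I)\xi''.$$

On a block with $\gamma_i\le1$ we have $g_t=v_t$, so $A\bar s-k_t=(1-\gamma_i)(g_t+Sp)$ there. On a block with $\gamma_i>1$ we have $u_t=w_t$, so $A\bar s-k_t=(1-\gamma_i^{-1})\Gamma\Delta$ there. By (18), $\|A\bar s-k_t\|_{\Gamma^{-1}}\le X+Y$. Since $0\preceq I-E\preceq\frac18I$,

$$12\,\mathbb E\|e_t\|^2_{\Gamma^{-1}}\le\tfrac38\mathbb E[X^2+Y^2]+12\kappa\sigma_t^2. \tag{20}$$

**Step 5. Contraction.** Define

$$V_t=\|Ah_t-w^*\|_\Lambda^2+U_t+12\|e_t\|^2_{\Gamma^{-1}}.$$

Add (17), (19) and (20). The coefficient of $X^2$ is negative. The three terms of $V_{t-1}$ appear with factors at most $1-\frac7{48K}$, $1-\frac1{4K}$ and $\frac56$. By (15), each factor is at most $r$, and

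$$\mathbb EV_t\le r\,\mathbb EV_{t-1}+18\kappa\sigma_t^2\le r\,\mathbb EV_{t-1}+\frac{36\sigma_t^2}{K\delta}.$$

At the start, $\|w^*\|_\Lambda^2\le3K(1+M^2)R^2$ and $U_0\le8KR^2$. Also $e_0=(I-\Gamma)\nabla\mathcal F(0)$, where $\|\nabla\mathcal F(0)\|_*\le\|z^*\|+\|Sz^*\|_*\le2R$. Hence $V_0\le K(107+3M^2)R^2$.

Finally, $Ah_T-w^*=(I+S)(\hat z-z^*)$, and $\|(I+S)y\|_*=\|y\|$ for every $y$. Since $\Lambda\succeq K\delta I$, we get $K\delta\|\hat z-z^*\|^2\le V_T$. Unrolling the recursion proves (6). $\square$

### B.5 Proof of Theorem 3.1

**Step 1. Reduction to chains.** We first let $x$ and $y$ be square-summable sequences with entries in $\mathbb R$ or $\mathbb R^2$. Let $\mathcal E_j$ denote the sequences supported on indices $1,\dots,j$. Let $Z$ be the right shift, and write $q=e^{-\theta}$ with $\theta>0$.

Each instance below is quadratic, with Hessians $P_F,P_G$. The operators $P_F,P_G,B,B^\top$ map $\mathcal E_j$ into $\mathcal E_{j+1}$. We prescribe the solution $z^*$, and check that the resulting linear terms $P_Fx^*+By^*$ and $P_Gy^*-B^\top x^*$ lie in $\mathcal E_1$.

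Start a counter at $j=1$. Increase it by one whenever the queried operator does not preserve $\mathcal E_j$. Suppose that the budgets force $j\le J$, and that the part of $z^*$ beyond index $J$ has norm $q^J\|z^*\|$. We claim that

$$J\ge\ell/\theta. \tag{21}$$

First compress the instance to finitely many indices. This preserves the Hessian bounds. It also preserves the singular value bounds, because each $B$ below is $mI$ plus a skew operator. The residual of the truncated $z^*$ tends to zero as the length grows, so the compressed solutions converge to $z^*$ by Proposition 2.3. After scaling the linear terms, we obtain a finite instance whose solution has norm $R$ and whose tail beyond $J$ has norm at least $q^JR/2$.

Next embed $x$ and $y$ in a sufficiently large $\mathbb R^n$ by a common isometry $O$. On the orthogonal complement of its range, put $P_F=P_G=I$ and $B=mI$. An adversary fixes $O$ on $\mathcal E_j$ only when the counter reaches $j$, choosing new columns orthogonal to all query vectors so far, including the current one. Then $O^\top$ maps each query into the current $\mathcal E_j$, so every answer depends only on columns already fixed.

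Choose the remaining columns orthogonal to all queries and to the output. Then $O^\top\hat x,O^\top\hat y\in\mathcal E_J$, so $\varepsilon\ge q^JR/2$. This proves (21).

**Step 2. The term $\delta_i^{-1/2}$.** Take

$$P_F=\mu_FI+\tfrac{1-\mu_F}4(2I-Z-Z^\top),\qquad P_G=I,\qquad B=mI,$$

with $x_k^*=q^k$ and $y^*=mx^*$. The linear terms lie in $\mathcal E_1$ when $(1-\mu_F)\sinh^2(\theta/2)=\delta_F$, which gives $\theta\le4\sqrt{\delta_F}$. Only $\nabla F$ advances the counter, so (21) applies with $J=N_F+1$. Exchanging the players gives the bound for $N_G$.

**Step 3. The term $m/\sqrt{\delta_F\delta_G}$.** Assume $m>0$. Let $\Pi_1$ swap indices $2k-1$ and $2k$ for every $k$. Let $\Pi_2$ fix index $1$ and swap $2k$ and $2k+1$. Take

$$P_F=\tfrac{1+\mu_F}2I-\tfrac{1-\mu_F}2\Pi_1,\qquad P_G=\tfrac{1+\mu_G}2I+\tfrac{1-\mu_G}2\Pi_2,\qquad B=mI.$$

Consider sequences with $x_{k+2}=q^2x_k$, described by $(x_1,x_2)$. On them, $\Pi_1$ acts as $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Except at index $1$, $\Pi_2$ acts as $\left[\begin{smallmatrix}0&q^{-2}\\q^2&0\end{smallmatrix}\right]$. The corresponding $2\times2$ matrices satisfy $\det\hat P_i=\mu_i$ and

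$$\operatorname{tr}(\hat P_G\hat P_F)=\mu_F+\mu_G-(1-\mu_F)(1-\mu_G)\sinh^2\theta.$$

Hence

$$\det(m^2I+\hat P_G\hat P_F)=\delta_F\delta_G-m^2(1-\mu_F)(1-\mu_G)\sinh^2\theta.$$

This vanishes for some $0<\theta\le2\sqrt{\delta_F\delta_G}/m$. Let $x^*$ be the sequence given by a null vector, and let $y^*=-P_Fx^*/m$. The linear terms then lie in $\mathcal E_1$.

Only $\nabla F$ advances an odd counter, and only $\nabla G$ advances an even one. Thus (21) applies with $J=2(N_F\wedge N_G)+2$, which gives the stated bound for both players.

**Step 4. The products.** Assume $M>m$, and let the entries lie in $\mathbb R^2$. At each index take $P_F=\mathrm{diag}(\mu_F,1)$ and $P_G=\mathrm{diag}(1,\mu_G)$. Let

$$B=mI+\tfrac12\sqrt{M^2-m^2}\,(Z-Z^\top)\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$

The second summand is skew with norm at most $\sqrt{M^2-m^2}$, so the singular values of $B$ lie in $[m,M]$.

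Put $\nu=\sqrt{M^2-m^2}\sinh\theta$. For $z_k^*=q^k\zeta$ with $\zeta\in\mathbb R^4$, the linear terms lie in $\mathcal E_1$ exactly when

$$\begin{bmatrix}\mu_F&0&m&\nu\\0&1&\nu&m\\-m&\nu&1&0\\\nu&-m&0&\mu_G\end{bmatrix}\zeta=0.$$

The determinant is $\delta_F\delta_G-(1+2m^2+\mu_F\mu_G)\nu^2+\nu^4$. It is positive at $\nu=0$. At $\nu^2=\delta_F\delta_G$, it equals

$$\delta_F\delta_G\,m^2(m^2+\mu_F+\mu_G-2)\le0.$$

So a nonzero $\zeta$ exists for some $0<\theta\le\sqrt{\delta_F\delta_G/(M^2-m^2)}$. Only products advance the counter, and (21) applies with $J=N_B+1$. This proves (a).

**Step 5. The statistical term.** By symmetry, assume $\delta=\delta_F$. With $n=1$, take

$$F(x)=\tfrac{\mu_F}2x^2\mp4\varepsilon\delta x,\qquad G(y)=\tfrac12y^2,\qquad B=m,$$

and add $\mathcal N(0,\sigma^2)$ noise to $\nabla F$. The two solutions are $\pm4\varepsilon(1,m)$, of norm at most $R$.

By Markov's inequality, the sign of an $\varepsilon$-optimal $\hat x$ identifies the instance with error probability at most $1/16$. So the two transcripts have total variation distance at least $7/8$. After $N$ samples, their Kullback–Leibler divergence is at most $32N\varepsilon^2\delta^2/\sigma^2$. Pinsker's inequality requires it to be at least $2(7/8)^2$, which gives (b). $\square$

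### B.6 Proof of Proposition 3.3

Assume $\delta=\delta_F\le0$. Take $G=\frac12\|y\|^2$, $B=mI$ and $F=\Psi-\frac{m^2}2\|x\|^2$, where $\nabla\Psi$ is $|\delta|$-Lipschitz. Then $F$ has curvature in $[\mu_F,1]$, and

$$\mathcal W(z)=[\nabla\Psi(x)+m(y-mx);\ y-mx].$$

In particular, $\|\nabla\Psi(x)\|\le\sqrt2\,\|\mathcal W(z)\|$. The choice $\Psi(x)=x_1$ gives an instance with no solution.

For $\delta<0$, take

$$\Psi(x)=|\delta|\big(x_1/8+\beta(\|x-c\|)\big),\qquad\beta'(s)=-\big(s\wedge(\tfrac14-s)_+\big).$$

Since $|\beta''|\le1$ almost everywhere and $|\beta'(s)/s|\le1$, the gradient $\nabla\Psi$ is $|\delta|$-Lipschitz. Its only zero is $x=c+(\frac18,0,\dots,0)$. So the solution is unique, and it has norm at most $2$ when $\|c\|\le1$. If $\|x-c\|\ge\frac14$, the gradient does not depend on $c$, and $\|\mathcal W(z)\|\ge|\delta|/(8\sqrt2)>|\delta|/12$.

By volume comparison, the unit ball contains $2^n$ centers at pairwise distance at least $\frac12$. Draw $c$ uniformly from them. Until the algorithm enters the open ball of radius $\frac14$ around $c$, its answers do not depend on $c$. These balls are disjoint, so $N$ queries and one output succeed with probability at most $(N+1)2^{-n}$. $\square$

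## C Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

The function $\psi=\frac12\|\cdot\|^2-f$ is convex and $(1-\mu)$-smooth, with gradient $w$. Define

$$\phi(z)=\langle z,w(z)\rangle-\psi(z)-\tfrac12\|w(z)\|_*^2.$$

Let $y=w(z)-w(z')$. Substituting $v(z')=Az'-w(z')$ gives

$$D(z,z')=\big[\psi(z')-\psi(z)-\langle w(z),z'-z\rangle\big]-\tfrac12\|y\|_*^2.$$

The bracket is at most $\frac{1-\mu}2\|z-z'\|^2$, which proves the upper bound.

If $\mu=1$, then $y=0$ and $D=0$. Otherwise the bracket is at least $\frac{\|y\|^2}{2(1-\mu)}$ [Nesterov, 2004, Theorem 2.1.5]. Since $\|y\|^2=\langle y,Ay\rangle_*$,

$$D(z,z')\ge\frac{\langle y,(A-(1-\mu)I)y\rangle_*}{2(1-\mu)}\ge\frac14\|y\|^2_{\mu I+C}.\qquad\square$$

### C.2 Proof of Lemma B.2

The definition of $D$ gives three identities:

$$\begin{aligned}\langle w_t-w^*,v_t-v^*\rangle_*&=D_t+D_t',\\\langle w_t-w_{t-1},v_t-v^*\rangle_*&=D_t-D_{t-1}+D(z_{t-1},z_t),\\\langle w_t-w^*,v_t-v_{t-1}\rangle_*&=D_t'-D_{t-1}'+D(z_t,z_{t-1}).\end{aligned}$$

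Since $ab=0$, the sum of the left sides with weights $1,a,b$ equals $\langle u_t-w^*,g_t-v^*\rangle_*$. The claim follows from $D\ge0$. $\square$

### C.3 Proof of Lemma B.3

The case $M=0$ is trivial. Otherwise let $c=1+M^2/s$ and $k=\lceil2\sqrt c\rceil$. Let $p$ be the degree-$k$ Chebyshev polynomial for $[1,c]$, normalized so that $p(0)=1$. On that interval,

$$|p|\le2\left(\frac{\sqrt c-1}{\sqrt c+1}\right)^k\le2e^{-4}<\frac1{15}.$$

The polynomial $\pi(\lambda)=\frac{15}{16}\cdot\frac{1-p(\lambda)}\lambda$ has degree $k-1$ and satisfies $\frac78\le\lambda\pi(\lambda)\le1$ on $[1,c]$. Take $Q_s=\pi(I+C/s)$. $\square$
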